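# A Sharp Trade-Off between Tracking Error and Control Oscillation for Single-Input Frequency-Limited Adaptive Control under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frequency-limited adaptive control uses a first-order low-pass filter to extract the high-frequency part of the system error, which it feeds to the reference system. We ask how much this filter gains and whether a better one exists. A stable, strictly proper filter $F$ with $F(0)=1$ is shown to preserve stability for all gains, plants, and commands exactly when $\operatorname{Re}F(j\nu)\le1$. Let $J$ be the integrated squared distance to the ideal reference system, and let $E$ be the energy of the rate of the control error. We find the best trade-off between them as $J\to0$ for single-input plants with constant uncertainty, a smooth nonvanishing basis, a smooth persistently exciting command, zero initial state error, and a generic initial weight error. Without a filter, the best order is $J\asymp E^{-1}$. With a filter it is $J\asymp E^{-2}$, and no stability-preserving filter improves this order. In units of an explicit constant, the infimum of the limiting values of $JE^2$ is $1$ for the first-order filter and $9\pi^2/125\approx0.711$ over all fixed stability-preserving filters.

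## 1. Introduction

A model reference adaptive controller follows its reference system more closely when its learning rate is raised, but its control signal then oscillates faster. Many architectures aim to relax this conflict. Since each has gains that can make the tracking error arbitrarily small, an error bound alone cannot rank them. They should be compared by the accuracy they reach for a given amount of oscillation.

The authors in [2]–[4] feed the system error back to the reference system, which gives a closed-loop reference model. Upper bounds on the rates of the weights and of the control are derived in [4], [5], and [5] illustrates by simulation a water-bed effect between these rates and the true tracking error. The authors in [6] bound the squared $\mathcal L_2$ error of a least-squares design by the inverse square of its gain. The authors in [7] bound the residual error of a projection-based design, show that the order is attained for relative degree one, and examine the control effort by simulation. These results do not bound the trade-off from below over all tunings.

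Yucelen, De La Torre, and Johnson [1] feed back only the difference between the system error and a low-pass filtered copy of it. They prove stability and transient bounds, and they support the use of the filter with Bode plots and simulations. Their filter has first order, and their motivation suggests that a sharper one might do much better. This raises the question studied here: *which low-pass filter is best, and how much can any filter gain?*

We first characterize the filters that retain the stability guarantee. For single-input plants satisfying Assumption 3.1 (smoothness, a nonvanishing basis, persistent excitation, and a generic initial weight error), we then prove the following as $J\to0$, with $\Theta$ given by (7).

| Architecture | Best asymptotic trade-off |
|---|---|
| Standard or closed-loop reference model | $J\asymp E^{-1}$ |
| First-order filter of [1] | $\inf\liminf JE^2=\Theta$ |
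| All fixed stability-preserving filters | $\inf\liminf JE^2=\frac{9\pi^2}{125}\Theta$ |

The filter of [1] thus gains a full power of $E$, while no other fixed stability-preserving filter lowers its asymptotic error by as much as 29%. The lower bounds hold for the nonlinear closed loop, over an infinite horizon, and for every tuning of the gains. The constant comes from the extremal problem of Hodges and Lehmann [8] and Epanechnikov [9]. That problem is classical. Our contribution is to reduce the adaptive control problem to it and to approach its solution with realizable filters.

## 2. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $\mathcal L_2$ norm and inner product. Signals vanish for $t<0$ unless stated otherwise. The Laplace transform of $v$ is $\check v$, and $\mathbb C_+$ is the open right half-plane. A real rational function is *positive real* if it is analytic with nonnegative real part on $\mathbb C_+$.

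## 3. Preliminaries

After the nominal feedback $-Kx$ is closed, the single-input case of the uncertain system of [1] has the form
$$\dot x=A_rx+B_rc(t)+B\Lambda\bigl[u_a+W^T\sigma(x)\bigr],\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$
Here $A_r$ is Hurwitz, $B$ and $B_r$ are nonzero, and the constants $\Lambda>0$ and $W\in\mathbb R^N$ are unknown. The basis $\sigma$ is locally Lipschitz, and the command $c$ is bounded and piecewise continuous. Let $A_r^TP+PA_r+R=0$ with $R>0$. The controller of [1] is
$$u_a=-\hat W^T\sigma(x),\qquad \dot{\hat W}=\gamma\sigma(x)e^TPB,\qquad e=x-x_r, \tag{2}$$
$$\dot x_r=A_rx_r+B_rc+\kappa(e-e_L),\qquad x_r(0)=x_0, \tag{3}$$
where $\dot e_L=A_re_L+\eta(e-e_L)$ and $e_L(0)=0$. We allow $\gamma>0$ and $\kappa,\eta\ge0$. The choice $\kappa=0$ gives the standard controller, and $\eta=0$ gives the closed-loop reference model.

The ideal reference system is $\dot x_i=A_rx_i+B_rc$, $x_i(0)=x_0$. Define
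$$z=x-x_i,\quad \tilde W=\hat W-W,\quad v=-\tilde W^T\sigma(x),\quad y=\gamma B^TPe,\quad b=B\Lambda. \tag{4}$$
Thus $z$ is the true tracking error and $v$ is the control error. Writing $\sigma$ for $\sigma(x(t))$, we have
$$\dot z=A_rz+bv,\qquad \dot{\tilde W}=\sigma y,\qquad \dot v=-|\sigma|^2y-\tilde W^T\dot\sigma. \tag{5}$$
We measure accuracy and oscillation by
$$J=\int_0^\infty z^TRz\,dt,\qquad E=\int_0^\infty\dot v^2\,dt. \tag{6}$$
Measuring oscillation by the $\mathcal L_2$ norm of a derivative follows [4], [5].

Let $\sigma_0=\sigma(x_0)$, $v_0=v(0)$, and $\tilde W_0=\tilde W(0)$. Let $w_0$ be the component of $\tilde W_0$ orthogonal to $\sigma_0$. The following assumption is in force from Section 5 on.

*Assumption 3.1.*

(a) $\sigma$ is $C^3$ and $|\sigma(x)|\ge1$. The inequality holds whenever the basis has a bias entry.

(b) $c$ is $C^2$, and $c,\dot c,\ddot c$ are bounded.

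(c) There are $T,\alpha>0$ with $\int_t^{t+T}\sigma(x_i)\sigma(x_i)^Tds\ge\alpha I$ for all $t\ge0$.

(d) $v_0\ne0$ and $w_0\ne0$.

The constants in our results are
$$\beta=\Lambda B^TPB\,|\sigma_0|^2,\qquad \Theta=\Lambda\beta|w_0|^2v_0^4. \tag{7}$$

## 4. Frequency-Limited System Error Dynamics with a General Filter

By a *filter* we mean $F(s)=c_F^T(sI-A_F)^{-1}b_F$, minimally realized with $A_F\in\mathbb R^{\ell\times\ell}$ Hurwitz, such that $F(0)=1$. We generate $e_L$ by
$$\dot\Xi=A_r\Xi+\eta(\Xi A_F^T+eb_F^T),\qquad e_L=\Xi c_F,\qquad \Xi(0)=0\in\mathbb R^{n\times\ell}. \tag{8}$$
For $F(s)=1/(s+1)$ this is the filter of [1].

*Definition 4.1.* A filter is *admissible* if $\operatorname{Re}F(j\nu)\le1$ for all real $\nu$. It is *strictly admissible* if the inequality is strict for $\nu\neq0$.

For an admissible filter, the maximum principle gives $\operatorname{Re}F<1$ on $\mathbb C_+$. Hence $1-F$ is positive real, so its zero at the origin is simple and $\tau=-F'(0)>0$.

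Let $X=[e,\ \Xi]$, and let $\iota$ be the first unit vector of $\mathbb R^{\ell+1}$. Then
$$\dot X=A_rX+X\mathcal A^T+bv\iota^T,\qquad e=X\iota,\qquad \mathcal A=\begin{bmatrix}-\kappa&\kappa c_F^T\\ \eta b_F&\eta A_F\end{bmatrix}. \tag{9}$$
Consequently $\check y=G\check v$, where
$$G(s)=\gamma B^TPH(sI-A_r)b,\qquad H(s)=\iota^T(sI-\mathcal A)^{-1}\iota=\frac1{s+\kappa(1-F(s/\eta))}, \tag{10}$$
and $F(s/\eta)$ is read as $0$ if $\eta=0$.

*Theorem 4.1.* Consider the closed loop (1)–(3), (8) with an admissible filter. For all gains, all signals are bounded, $|\tilde W(t)|\le|\tilde W_0|$, $y,z\in\mathcal L_2$, and $z(t)\to0$. If $\kappa\eta>0$, then the solution $(X,\tilde W,z)=0$ is Lyapunov stable, and
$$J\le\frac{\Lambda|\tilde W_0|^2}{\gamma h},\qquad h=\frac{\eta}{\eta+\kappa\tau}.$$

*Proof.* Let $\kappa\eta>0$. The function $H$ is positive real. It has degree $\ell+1$, because a common root of its numerator and denominator would give one for $F$. Its realization in (10) is therefore minimal, and the positive real lemma [10] gives $\Pi>0$ with
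$$\mathcal A^T\Pi+\Pi\mathcal A\le0,\qquad \Pi\iota=\iota. \tag{11}$$

The origin is a simple pole of $H$ with residue $h$. Take $\xi\ne0$ with $\mathcal A\xi=0$. The semidefinite form in (11) vanishes at $\xi$, so $\mathcal A^T\Pi\xi=0$. Computing the residue from these right and left null vectors gives $h=(\iota^T\xi)^2/(\xi^T\Pi\xi)$.

Normalize $\iota^T\xi=1$. The Cauchy–Schwarz inequality gives $\Pi\ge h\Pi\xi\xi^T\Pi$. By (9), $X\Pi\xi$ satisfies the same equation as $z$, so $z=X\Pi\xi$. Hence
$$V=\Lambda|\tilde W|^2+\gamma\operatorname{tr}(PX\Pi X^T)\quad\text{satisfies}\quad \dot V\le-\gamma\operatorname{tr}(RX\Pi X^T)\le-\gamma h\,z^TRz. \tag{12}$$
This proves the stated bounds. For arbitrary initial data, the first inequality in (12) still holds and $z-X\Pi\xi$ evolves by $e^{A_rt}$, which gives Lyapunov stability.

If $\kappa\eta=0$, then $V=\Lambda|\tilde W|^2+\gamma e^TPe$ satisfies $\dot V=-\gamma e^T(R+2\kappa P)e$, and $\frac d{dt}(z-e)=A_r(z-e)+\kappa e$. The signals are again bounded, and
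$$\|y\|^2\le\frac{C\gamma}{1+\kappa},\qquad J\le\frac{C(1+\kappa)}\gamma, \tag{13}$$
with $C$ independent of the gains. In both cases $z\to0$ by Barbalat's lemma. $\square$

Admissibility is also necessary, by the slow-adaptation argument of [11].

*Theorem 4.2.* Consider the same closed loop with $\sigma(x)=[1,\ x^T]^T$ and a filter that is not admissible. There are positive gains, a sinusoidal command, and an $x_0$ for which the solution $(X,\tilde W,z)=0$ is unstable.

*Proof.* Let $\operatorname{Re}F(j\nu_0)>1$. Take $\kappa=\eta=1/\varepsilon$ and a command of frequency $\nu=\nu_0/\varepsilon$ with $B_rc\not\equiv0$. Choose $x_0$ so that $x_i$ is periodic. The linearized error dynamics are periodic, so it suffices to find a Floquet multiplier outside the unit circle.

The matrix $\varepsilon\mathcal A$ does not depend on $\varepsilon$. If it has an eigenvalue in $\mathbb C_+$, then (9) is exponentially unstable for small $\varepsilon$. The required multiplier exists at $\gamma=0$ and persists for small $\gamma$.

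Otherwise (9) is exponentially stable. As $\varepsilon\to0$,
$$\frac{G(j\nu)}{\gamma\varepsilon}\to\frac{b^TPB}{j\nu_0+1-F(j\nu_0)},$$
so we can fix $\varepsilon$ with $\operatorname{Re}G(j\nu)<0$. At $\gamma=0$, the multiplier $1$ is semisimple with multiplicity $N$. For small $\gamma$ it splits into multipliers $1+2\pi\gamma\lambda/\nu+o(\gamma)$. Here $\lambda$ ranges over the eigenvalues of the period average of $-\sigma(x_i)\psi^T$, and $\psi$ is the periodic response of $G/\gamma$ to $\sigma(x_i)$. This average is block diagonal. The trace of its $x$-block is $-\gamma^{-1}\operatorname{Re}G(j\nu)$ times the mean of $|x_i|^2$, which is positive. Hence some $\lambda$ lies in $\mathbb C_+$. $\square$

## 5. Performance Limits with a Bounded Filter Gain

Fix the plant, the command, $R$, and the initial data. A *design* is a quadruple $(F,\gamma,\kappa,\eta)$ with $F$ admissible. Limits are taken along sequences of designs. Constants $C$ do not depend on the design unless stated otherwise.

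The analysis is organized around the effective gain
$$g=\gamma H(1).$$
Since $H$ maps $\mathbb C_+$ into itself, the Schwarz–Pick lemma gives $|H'(s)/H(s)|\le1/\operatorname{Re}s$. Integrating this inequality, and using Cauchy's formula for $H(sI-A_r)$, we obtain uniformly over all designs
$$|G(j\nu)|\le C_\Omega\,g\qquad(|\nu|\le\Omega), \tag{14}$$
$$sH(s)\ge H(1)\qquad(s\ge1), \tag{15}$$
$$G(\omega p)=\gamma\,b^TPB\,H(\omega p)(1+o(1))\qquad(\omega\to\infty,\ p\in\mathbb C_+\text{ fixed}). \tag{16}$$

*Lemma 5.1.* For every design with sufficiently small $J$, the signals $x,\dot x,v,\sigma,\dot\sigma$ are bounded by $C$, and $|\ddot x|\le C(1+|\dot v|)$. Moreover, $\tilde W(t)\to0$ and
$$\|\tilde W\|+\sqrt E\le C(1+\|y\|),\qquad \|v\|^2\le C\bigl(J+\sqrt{JE}\bigr). \tag{17}$$

*Proof.* Since $|\tilde W|\le|\tilde W_0|$, we have $|\dot z|\le C$ while $|z|\le1$. Reaching $|z|=a\le1$ from $z(0)=0$ therefore requires $J\ge a^3/C$. For small $J$ this gives $\sup|z|\le CJ^{1/3}$, and the pointwise bounds follow. It also shows that Assumption 3.1(c) holds for $\sigma(x)$ with $\alpha/2$.

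For $t\ge T$ and $s\in[t-T,t]$, we have $|\tilde W(t)^T\sigma(x(s))|\le|v(s)|+C\int_{t-T}^t|y|$. Excitation then gives
$$|\tilde W(t)|^2\le C\int_{t-T}^t(v^2+y^2)\,ds. \tag{18}$$
Take norms over $[0,t]$ for the moment. By (18) and (5), $\|\tilde W\|+\|\dot v\|\le C(1+\|v\|+\|y\|)$. Multiplying $|b|^2v=b^T(\dot z-A_rz)$ by $v$ and integrating by parts gives
$$\|v\|^2\le C\bigl(|z(t)|+J+\sqrt J\,\|\dot v\|\bigr).$$
Combine these inequalities and let $t\to\infty$ to obtain (17). Then (18) gives $\tilde W\to0$. $\square$

The update law moves $\tilde W$ only along $\sigma$. The next lemma shows how much tracking error it takes to remove the orthogonal component.

*Lemma 5.2.* If $J\to0$ and $JE\to0$, then $\liminf gJ\ge1/C$. If, in addition, $F$ is fixed and $\eta\to\infty$, then
$$\liminf gJ\ge\Lambda|w_0|^2.$$

*Proof.* By (17), $\|v\|\to0$. Let $d(x)=\sigma(x)/|\sigma(x)|$, and along the trajectory put
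$$q=d^T\tilde W=-v/|\sigma|,\qquad w=\tilde W-qd,\qquad f=-\dot d^Tw/|\sigma|.$$
Since $d^T\dot d=0$, (5) gives
$$\dot q=|\sigma|(y-f),\qquad \dot w=-(\dot d^Tw)d-q\dot d,\qquad \tfrac d{dt}|w|^2=-2vf. \tag{19}$$
In particular, $|w_0|^2=2\langle v,f\rangle$.

We replace $f$ by the smoother signal $f_0=\zeta^Tw$, where $\zeta=-|\sigma(x_i)|^{-1}\frac d{dt}d(x_i)$. Then $|f-f_0|\le C(|z|+|v|)$ for $t\ge0$. By Assumption 3.1, $\zeta,\dot\zeta,\ddot\zeta$ are bounded. Lemma 5.1 and (19) give
$$|\dot q|\le C(|v|+|\dot v|),\qquad|\dot w|\le C|\tilde W|,\qquad|\ddot w|\le C(|\tilde W|+|\dot v|).$$
Extend $f_0$ to a $C^1$ function on $\mathbb R$ that is cubic on $[-1,0]$ and zero for $t\le-1$. By (17) and (19),
$$\|\ddot f_0\|\le C(1+\|y\|),\quad \|y-f_0\|\le C(1+\sqrt E),\quad |w_0|^2=2\langle v,f_0\rangle+o(1). \tag{20}$$

For $\Omega\ge1$, let $\mathsf P$ be the orthogonal projection onto frequencies $|\nu|\le\Omega$. By (5), $|\check v(j\nu)|\le C(1+|\nu|)|\check z(j\nu)|$, so (14) gives $\|\mathsf Py\|\le C_\Omega g\sqrt J$. Therefore
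$$\|y\|\le C_\Omega g\sqrt J+\Omega^{-2}\|\ddot f_0\|+\|y-f_0\|.$$
Use (20) with one sufficiently large $\Omega$ to absorb $\|y\|$ on the left. This yields
$$\sqrt J\,(1+\|y\|)\le CgJ+o(1). \tag{21}$$

Now take any $\Omega\ge1$ and write
$$\langle v,f_0\rangle=\langle\mathsf Pv,y\rangle+\langle\mathsf Pv,f_0-y\rangle+\langle v-\mathsf Pv,f_0\rangle.$$
The second term is at most $C\Omega\sqrt J(1+\sqrt E)=o(1)$. The third is at most $C\Omega^{-1}\sqrt J\|\ddot f_0\|$. From (20) and (21),
$$|w_0|^2\le\frac1\pi\int_{-\Omega}^\Omega\operatorname{Re}G(j\nu)\,|\check v(j\nu)|^2d\nu+\frac C\Omega\,gJ+o(1). \tag{22}$$
Taking $\Omega=1$ and using (14) proves the first claim.

If $F$ is fixed and $\eta\to\infty$, then $H(s)=(h/s)(1+o(1))$ locally uniformly on $\mathbb C_+$, whatever $\kappa$ does. Hence, uniformly for $|\nu|\le\Omega$,
$$G(j\nu)/g\to G_0(j\nu)=B^TP(j\nu I-A_r)^{-1}b.$$
The Lyapunov equation gives $2\Lambda\operatorname{Re}G_0\,|\check v|^2=\check z^*R\check z$ on the imaginary axis. Thus (22) implies $\Lambda|w_0|^2\le(1+C/\Omega+o(1))gJ+o(1)$. Let $\Omega\to\infty$. $\square$

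*Theorem 5.1.* Consider the closed loop (1)–(3), (8) under Assumption 3.1, with a fixed admissible filter. Along every sequence of gains with $\eta$ bounded and $J\to0$,
$$\liminf JE>0.$$
Conversely, if $\kappa\eta=0$ and $\gamma/(1+\kappa)\to\infty$, then $J\to0$ and $\limsup JE<\infty$.

*Proof.* The converse follows from (13) and (17). For the first claim, let $\eta\le\bar\eta$ and suppose that $JE\to0$ along a subsequence. Constants may now depend on $F$ and $\bar\eta$.

Use the operator norm induced by $P$, in which $e^{A_rt}$ is a contraction. The impulse response of $F(s/\eta)$ is bounded by $C\bar\eta$, so $F((sI-A_r)/\eta)$ has norm at most $C\bar\eta/a$ on the line $\operatorname{Re}s=a$. For a large fixed $a$, we therefore have $H(sI-A_r)=((s+\kappa)I-\Delta)^{-1}$ on this line, with $\Delta$ of norm at most $(a+\kappa)/3$. The Neumann series gives
$$G(s)=\frac{\gamma\,b^TPB}{s+\kappa}(1+\delta),\qquad|\delta|\le\frac{a+\kappa}{2|s+\kappa|}\le\frac12,$$
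and hence $\operatorname{Re}(1/G)\le2(a+\kappa)/(\gamma b^TPB)$.

Also $g\le C\gamma/(1+\kappa)$, because $F$ stays away from $1$ on $[1/\bar\eta,\infty)$. Thus $\operatorname{Re}(1/G)\le C/g$. By Parseval's identity, (5), and Lemma 5.2,
$$\int_0^\infty e^{-2at}vy\,dt\le\frac Cg\int_0^\infty e^{-2at}y^2dt\le\frac{C(1+E)}g\le C(J+JE)\to0.$$

On the other hand, $\frac d{dt}|\tilde W|^2=-2vy$, so the left side equals
$$a\int_0^\infty e^{-2at}\bigl(|\tilde W_0|^2-|w|^2-q^2\bigr)dt.$$
We have $\|q\|\to0$, and (19) gives $\bigl||w(t)|^2-|w_0|^2\bigr|\le C\sqrt t\,\|v\|$. The expression therefore tends to $v_0^2/(2|\sigma_0|^2)>0$, a contradiction. $\square$

*Remark 5.1.* The standard controller is covered, since $\eta$ has no effect when $\kappa=0$. The modification gain $\kappa$ alone therefore does not change the order of the trade-off. Neither does a fixed filter whose gain is held below a constant $\eta^*$, as in [1, Remark 4.2].

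## 6. Performance Limits for All Admissible Filters

Lemma 5.2 bounds $J$ from below in terms of $g$. We now do the same for $E$, using the initial transient.

*Lemma 6.1.* Put $\omega=\sqrt{\beta g}$. Suppose that $J\to0$, $\omega\to\infty$, and $E/\omega$ is bounded. Along a subsequence, $\phi_\omega(\theta)=v(\theta/\omega)/v_0$ converges locally uniformly to a bounded, locally absolutely continuous function $\phi$ with
$$\phi(0)=1,\qquad v_0^2\|\phi'\|^2\le\liminf E/\omega.$$
Its Laplace transform is
$$\Phi(p)=\lim\frac1{p+L(p)},\qquad L(p)=\frac{\omega H(\omega p)}{H(1)},\qquad p\in\mathbb C_+. \tag{23}$$
In particular, $\operatorname{Re}\Phi\ge0$ on $\mathbb C_+$, and $\Phi(p)\le p$ for $p>0$.

*Proof.* The functions $\phi_\omega$ are uniformly bounded, and $v_0^2\|\phi_\omega'\|^2=E/\omega$. The Arzelà–Ascoli theorem and weak lower semicontinuity give $\phi$. The transforms $\Phi_\omega$ converge to $\Phi$ by dominated convergence.

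By (5) and Lemma 5.1, $|\sigma_0|^2y+\dot v$ is bounded in modulus by $C(1+t|\dot v|)$. Its Laplace transform at $\omega p$ is therefore $O(\omega^{-1}+\omega^{-3/2}\sqrt E)=o(1)$. Using $\check y=G\check v$ and (16), we get
$$\bigl[p+(1+o(1))L(p)\bigr]\Phi_\omega(p)=1+o(1).$$
Since $\operatorname{Re}L\ge0$, the ratio $|L|/|p+L|$ is at most $1+|p|/\operatorname{Re}p$. Hence $(p+L)\Phi_\omega\to1$, which is (23). Finally, (15) gives $L(p)\ge1/p$ for real $p\ge1/\omega$. $\square$

*Lemma 6.2.* Let $\phi$ be bounded and locally absolutely continuous on $[0,\infty)$, with $\phi(0)=1$ and $\phi'\in\mathcal L_2$. Suppose that its Laplace transform satisfies $\operatorname{Re}\Phi\ge0$ on $\mathbb C_+$ and $\Phi(p)\le p$ for $p>0$. Then
$$\|\phi'\|^2\ge\frac{3\pi}{5\sqrt5}.$$

*Proof.* For $a>0$, the function $e^{-a|\theta|}\phi(|\theta|)$ has the nonnegative Fourier transform $2\operatorname{Re}\Phi(a+j\nu)$, so it is positive definite. Letting $a\to0$ and applying Bochner's theorem gives
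$$\phi(\theta)=\int_{[0,\infty)}\cos(\nu\theta)\,\rho(d\nu)$$
for a probability measure $\rho$. Since $\Phi(p)/p=\int(p^2+\nu^2)^{-1}\rho(d\nu)\le1$, there is no atom at $0$, and $\int\nu^{-2}\rho(d\nu)\le1$.

Because $\phi'\in\mathcal L_2$, Plancherel's theorem shows that $\rho$ has a density, with $\|\phi'\|^2=\frac\pi2\int_0^\infty\nu^2\rho(\nu)^2d\nu$. Pass to the reciprocal frequency by setting $k(\lambda)=\lambda^{-2}\rho(1/\lambda)\ge0$. Then
$$\int_0^\infty k=1,\qquad\int_0^\infty\lambda^2k\le1,\qquad\|\phi'\|^2=\frac\pi2\int_0^\infty k^2. \tag{24}$$
This is the extremal problem of [8], [9]. By the Cauchy–Schwarz inequality,
$$4\le\int_0^\infty(5-\lambda^2)_+\,k\,d\lambda\le\Bigl(\frac{40\sqrt5}3\Bigr)^{1/2}\|k\|.$$
Hence $\|k\|^2\ge6/(5\sqrt5)$, which proves the claim. $\square$

*Theorem 6.1.* Consider the closed loop (1)–(3), (8) under Assumption 3.1. Along every sequence of designs with $J\to0$, the following hold.

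(i) $\liminf JE^2\ge1/C$, even if the filter and its order vary along the sequence.

(ii) If the filter is fixed, then $\liminf JE^2\ge\dfrac{9\pi^2}{125}\Theta$.

(iii) If $F(s)=1/(s+1)$, then $\liminf JE^2\ge\Theta$.

*Proof.* We may assume that the lower limit is finite and pass to a subsequence converging to it. Then $JE=(J\cdot JE^2)^{1/2}\to0$. By Lemma 5.2, $gJ$ is bounded away from zero, so $g\to\infty$. The identity $JE^2=\beta(gJ)(E/\omega)^2$ shows that $E/\omega$ is bounded. Lemma 6.1 now gives
$$\lim JE^2\ge\beta v_0^4\,\|\phi'\|^4\liminf gJ. \tag{25}$$
Together with Lemma 6.2, this proves (i).

If $F$ is fixed, Theorem 5.1 forces $\eta\to\infty$ and, eventually, $\kappa>0$. The second part of Lemma 5.2 turns (25) into $\lim JE^2\ge\Theta\|\phi'\|^4$, and Lemma 6.2 proves (ii).

For (iii), put $\mu=\kappa+\eta$, so that $H(s)=(s+\eta)/(s(s+\mu))$. Then
$$L(p)=(1+o(1))\Bigl(\frac1p+\frac1{a_1p+a_2}\Bigr),\qquad a_1=\frac\eta\kappa,\quad a_2=\frac{\eta\mu}{\kappa\omega}.$$
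Pass to limits $a_1,a_2\in[0,\infty]$, and evaluate (23) for $p>0$. If either limit is infinite, or if $a_2=0<a_1$, then $\phi$ is a nonconstant cosine, contrary to $\phi'\in\mathcal L_2$. If both vanish, then $\Phi=0$, contrary to $\phi(0)=1$. Hence $a_1<\infty$ and $0<a_2<\infty$, and $-\phi'$ has the transform
$$\frac{(1+a_1)p+a_2}{a_1p^3+a_2p^2+(1+a_1)p+a_2}.$$
The standard formula for the $\mathcal H_2$ norm of a rational function [12] gives
$$\|\phi'\|^2=\frac{(1+a_1)^2+a_2^2}{2a_2}\ge1+a_1\ge1, \tag{26}$$
which proves (iii). $\square$

*Remark 6.1.* Let $u=-Kx+u_a$ be the total control, and let $u_i=-Kx_i-W^T\sigma(x_i)$ be the control that gives perfect following. Then $|\dot u-\dot u_i-\dot v|\le C(|z|+|v|)$. Part (i) shows that $E\to\infty$ as $J\to0$, so (17) gives $\|\dot u-\dot u_i\|^2=(1+o(1))E$. All our asymptotic results therefore hold for this excess control rate as well.

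*Remark 6.2.* The constant of Lemma 6.2 also appears, through the same extremal problem, in the time–energy uncertainty relation of [13]. For $a_1=0$, minimizing (26) is the classical minimization of the noise bandwidth of a second-order phase-locked loop [14].

## 7. Approaching the Performance Limits

We now scale the three gains together:
$$\gamma=\gamma_0/\varepsilon^2,\qquad\kappa=\kappa_0/\varepsilon,\qquad\eta=\eta_0/\varepsilon,\qquad\gamma_0,\kappa_0,\eta_0>0. \tag{27}$$
Let $\mathcal A_0$ and $H_0$ denote $\mathcal A$ and $H$ at $\varepsilon=1$. In this section, $\phi$ is the impulse response of $\Phi(p)=1/(p+\beta\gamma_0H_0(p))$.

*Theorem 7.1.* Consider the closed loop (1)–(3), (8) under Assumption 3.1, with a fixed strictly admissible filter and the gains (27). As $\varepsilon\to0$,
$$\varepsilon E\to v_0^2\|\phi'\|^2,\qquad\varepsilon^{-2}J\to\frac{\Lambda|w_0|^2}{\gamma_0h}.$$
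Consequently $JE^2\to\mathcal M\Theta$, where
$$\mathcal M=\frac{\|\phi'\|^4}{\beta\gamma_0h}=\Phi'(0)\,\|\phi'\|^4. \tag{28}$$

*Proof.* Constants may depend on $F,\gamma_0,\kappa_0,\eta_0$. One matrix $\Pi$ satisfies (11) for all $\varepsilon$. Hence (12) and (17) give
$$\sup|X|+\|X\|+\sqrt J\le C\varepsilon,\qquad\|y\|+\|\tilde W\|+\sqrt E\le C/\varepsilon,\qquad\|v\|\le C. \tag{29}$$
Put $\chi=\varepsilon^{-1}X^TPB$ and $Y=[\chi^T,\ v]^T$. By (5) and (9),
$$\dot Y=\varepsilon^{-1}S(t)Y+D,\quad S=\begin{bmatrix}\mathcal A_0&(b^TPB)\iota\\-\gamma_0|\sigma|^2\iota^T&0\end{bmatrix},\quad D=\begin{bmatrix}\varepsilon^{-1}X^TA_r^TPB\\-\tilde W^T\dot\sigma\end{bmatrix}. \tag{30}$$

The characteristic polynomial of $S$ is
$$\det(pI-\mathcal A_0)\bigl(p+\gamma_0|\sigma|^2b^TPB\,H_0(p)\bigr).$$
By strict admissibility, $H_0$ is finite with positive real part whenever $\operatorname{Re}p\ge0$ and $p\ne0$. At $p=0$, its simple pole cancels the simple zero of the determinant. Thus $S(t)$ stays in a compact set of Hurwitz matrices, and $|\dot S|\le C$.

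A linear system whose matrix varies slowly enough within such a set is uniformly exponentially stable [15]. Applying this in the time $t/\varepsilon$, we find that for small $\varepsilon$ the transition matrix of (30) satisfies
$$|\Psi(t,s)|\le Ce^{-a(t-s)/\varepsilon},\qquad t\ge s, \tag{31}$$
with $a>0$ independent of $\varepsilon$.

To compute $E$, differentiate (30). This gives $\ddot Y=\varepsilon^{-1}S\dot Y+D_1$, where $D_1=\varepsilon^{-1}\dot SY+\dot D$. The only nonzero entry of $\varepsilon^{-1}\dot SY$ is $-y\frac d{dt}|\sigma|^2$, so
$$|D_1|\le C\bigl(\varepsilon^{-2}|X|+\varepsilon^{-1}|v|+|y|+|\tilde W|+|\dot v|\bigr).$$
By (29), $\|D_1\|\le C/\varepsilon$. Young's convolution inequality and (31) then give
$$\|\dot Y-\Psi(\cdot,0)\dot Y(0)\|\le C.$$
Moreover, $\varepsilon\dot Y(0)\to S(0)Y(0)$ and $\Psi(\varepsilon\theta,0)\to e^{S(0)\theta}$. The last entry of $e^{S(0)\theta}Y(0)$ is $v_0\phi(\theta)$. Dominated convergence in $\theta=t/\varepsilon$ yields $\sqrt{\varepsilon E}\to|v_0|\,\|\phi'\|$.

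It follows that $JE\to0$. Since $g=\gamma h(1+o(1))$, Lemma 5.2 gives $\liminf\gamma hJ\ge\Lambda|w_0|^2$.

For the reverse inequality, put $t_\varepsilon=\sqrt\varepsilon$. Since $|D|\le C$, (31) gives $Y(t_\varepsilon)\to0$. Let $Q=I-BB^TP/(B^TPB)$, so that $QB=0$. Then
$$X=QX+\frac{\varepsilon B\chi^T}{B^TPB},\qquad\frac d{dt}(QX)=QX\mathcal A^T+QA_rX.$$
By (11), $e^{\mathcal At}$ is bounded uniformly in $\varepsilon$ and $t\ge0$. Hence $|QX(t)|\le C\varepsilon t$, and so $X(t_\varepsilon)/\varepsilon\to0$. Also $q(t_\varepsilon)\to0$, and $w(t_\varepsilon)\to w_0$ because $|\dot w|\le C$. Therefore $V(t_\varepsilon)\to\Lambda|w_0|^2$. Finally, (12) and (29) give
$$\gamma hJ\le Ct_\varepsilon+V(t_\varepsilon)\to\Lambda|w_0|^2.\qquad\square$$

*Theorem 7.2.* Under Assumption 3.1, the constants in Theorem 6.1(ii) and (iii) are best possible. Specifically, the infimum of $\mathcal M$ is $1$ for $F(s)=1/(s+1)$, and it is $9\pi^2/125$ over all strictly admissible filters.

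*Proof.* The lower bounds follow from Theorem 6.1. For the first-order filter, the calculation (26) gives
$$\mathcal M=\Bigl(1+\frac\eta\kappa\Bigr)^2\frac{(1+r)^2}{4r},\qquad r=\frac{\beta\gamma}{\eta(\kappa+\eta)}. \tag{32}$$
This tends to $1$ if $r=1$ and $\eta_0/\kappa_0\to0$.

For the second claim, we prescribe the spectral density in (24) and recover a filter from it. For an integer $m\ge2$ and $\delta>0$, let $k$ be the probability density on $(0,\infty)$ proportional to
$$\frac{\lambda^2}{\lambda^2+\delta}\cdot\frac1{1+\lambda^2+\lambda^4+\dots+\lambda^{2m}}. \tag{33}$$
Then $\rho(\nu)=\nu^{-2}k(1/\nu)$ is an even rational function without real poles. It is positive for $\nu\ne0$, is $O(\nu^2)$ at zero, and is asymptotic to a positive multiple of $\nu^{-4}$ at infinity. Define
$$\Phi(p)=\int_0^\infty\frac{p\,\rho(\nu)}{p^2+\nu^2}\,d\nu,\qquad\rho_2=\int_0^\infty\nu^2\rho\,d\nu.$$
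By the residue theorem, $\Phi$ is rational and stable. It is positive real, with $\operatorname{Re}\Phi(j\nu)=\frac\pi2\rho(\nu)$. It also satisfies $\Phi(0)=0$ and $\Phi'(0)=\int\lambda^2k$, and $\Phi(p)=p^{-1}-\rho_2p^{-3}+O(p^{-4})$ at infinity. Set
$$H_0=\frac{1/\Phi-p}{\rho_2},\qquad Z=\frac1{H_0}-p.$$

Inversion and removal of a pole at infinity preserve positive realness [16]. Hence $H_0$ and $Z$ are positive real, and $Z$ is proper. For $\nu\ne0$, both $\Phi(j\nu)$ and $H_0(j\nu)$ are finite with positive real part, so $Z(j\nu)$ is finite and
$$\operatorname{Re}Z(j\nu)=\frac{\pi\rho(\nu)}{2\rho_2|\Phi(j\nu)H_0(j\nu)|^2}>0.$$
This expression has a positive limit $\kappa_0=Z(\infty)$. Also $Z(0)=0$, since $H_0$ has a pole at the origin. Thus $Z$ is stable, and $F=1-Z/\kappa_0$ is a strictly admissible filter.

With $\eta_0=1$ and $\gamma_0=\rho_2/\beta$, this filter produces exactly the function $\Phi$ above. By (28) and the Plancherel identity in (24),
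$$\mathcal M=\frac{\pi^2}4\Bigl(\int_0^\infty\lambda^2k\Bigr)\Bigl(\int_0^\infty k^2\Bigr)^2.$$
As $m\to\infty$ and $\delta\to0$, (33) tends to $(1-\lambda^2)_+$ and is dominated by $1/(1+\lambda^4)$. Hence $k$ tends to the Epanechnikov density $\frac32(1-\lambda^2)_+$, and
$$\mathcal M\to\frac{\pi^2}4\cdot\frac15\cdot\Bigl(\frac65\Bigr)^2=\frac{9\pi^2}{125}.\qquad\square$$

*Remark 7.1.* Equation (32) gives a tuning rule for the architecture of [1]: take $1\ll\eta\ll\kappa$ and $\gamma=\eta(\kappa+\eta)/\beta$. Although $\beta$ contains the unknown $\Lambda$, the order $E^{-2}$ is reached for every $\gamma_0$. Misjudging $\Lambda$ by a factor of two multiplies (32) by only $9/8$. The filters constructed in Theorem 7.2 do not depend on the plant.

## 8. Illustrative Example

Take the nominal roll dynamics of [1]:
$$A_r=\begin{bmatrix}0&1&0\\-2&-2&-1\\1&0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\\0\end{bmatrix},\quad B_r=\begin{bmatrix}0\\0\\-1\end{bmatrix},\quad R=I,\quad\Lambda=\tfrac34.$$
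The basis and command used in [1] are not smooth. We use instead $\sigma=[1,\ x^T]^T$, $c=\sin t+\sin2t$, and a constant uncertainty of $0.25$, so that $W=\frac13[1,2,2,1]^T$. Let $x_0=0$ and $\hat W(0)=0$.

Since $(A_r,B_r)$ is controllable, the two sinusoids excite all three states with zero mean, and Assumption 3.1 holds. Here $B^TPB=5/6$, $\beta=5/8$, and $\Theta=5/864$.

Besides the first-order filter, consider $F(s)=1/(s^2+s+1)$. It is strictly admissible, since $1-\operatorname{Re}F(j\nu)=\nu^4/(1-\nu^2+\nu^4)$. Evaluating (28) as in [12], with $r$ as in (32) and $h=\eta/(\kappa+\eta)$, gives
$$\mathcal M=\Bigl(1+\frac\eta\kappa\Bigr)^2\frac{(r^2-hr+1)^2}{4r^3}.$$
The table lists limits of $JE^2/\Theta$ computed from these formulas. They are not simulation results.

| Filter | Gains $(\gamma_0,\kappa_0,\eta_0)$ | $\mathcal M$ |
|---|---|---|
| $1/(s+1)$ | $(500,100,5)$, the gains of [1] | $1.18$ |
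| $1/(s+1)$ | $(840,100,5)$ | $1.10$ |
| $1/(s+1)$ | infimum | $1$ |
| $1/(s^2+s+1)$ | $(1455,100,5)$ | $0.81$ |
| $1/(s^2+s+1)$ | $r=\sqrt3$, $\eta_0/\kappa_0\to0$ | $4/(3\sqrt3)\approx0.77$ |
| all strictly admissible filters | infimum | $9\pi^2/125\approx0.71$ |

A second-order filter already comes within 9% of the infimum over all orders.

## 9. Conclusion

We characterized the low-pass filters that keep frequency-limited adaptive control stable for all gains. For single-input plants satisfying Assumption 3.1, filtering improves the best tracking error from order $E^{-1}$ to order $E^{-2}$, provided the filter gain is allowed to grow. No admissible filter improves this order. Among fixed filters, the sharp constant is $9\pi^2/125$ times that of the first-order filter. When the filter itself varies with the gains, we have determined the order but not the constant. Multiple inputs, discontinuous commands, and measurement noise are not covered by the trade-off results.

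## References

[1] T. Yucelen, G. De La Torre, and E. N. Johnson, "Improving transient performance of adaptive control architectures using frequency-limited system error dynamics," *Int. J. Control*, vol. 87, pp. 2383–2397, 2014; arXiv:1309.6693.

[2] V. Stepanyan and K. Krishnakumar, "MRAC revisited: Guaranteed performance with reference model modification," *Proc. American Control Conf.*, 2010.

[3] E. Lavretsky, "Reference dynamics modification in adaptive controllers for improved transient performance," *Proc. AIAA Guidance, Navigation, and Control Conf.*, 2011.

[4] T. E. Gibson, A. M. Annaswamy, and E. Lavretsky, "On adaptive control with closed-loop reference models: Transients, oscillations, and peaking," *IEEE Access*, vol. 1, 2013; arXiv:1304.7278.

[5] T. E. Gibson, A. M. Annaswamy, and E. Lavretsky, "Adaptive systems with closed-loop reference models: Stability, robustness and transient performance," arXiv:1201.4897.

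[6] L. Hsu, R. R. Costa, F. Lizarralde, and A. J. Peixoto, "Arbitrarily fast multivariable least-squares MRAC," arXiv:2412.19601.

[7] V. H. P. Rodrigues and T. R. Oliveira, "Disturbance attenuation in output-feedback binary model reference adaptive control of arbitrary relative degree," arXiv:2612.00630.

[8] J. L. Hodges and E. L. Lehmann, "The efficiency of some nonparametric competitors of the $t$-test," *Ann. Math. Statist.*, vol. 27, 1956.

[9] V. A. Epanechnikov, "Non-parametric estimation of a multivariate probability density," *Theory Probab. Appl.*, vol. 14, 1969.

[10] B. D. O. Anderson, "A system theory criterion for positive real matrices," *SIAM J. Control*, vol. 5, 1967.

[11] B. D. Riedle and P. V. Kokotović, "A stability-instability boundary for disturbance-free slow adaptation with unmodeled dynamics," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[12] G. C. Newton, L. A. Gould, and J. F. Kaiser, *Analytical Design of Linear Feedback Controls*. Wiley, 1957.

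[13] E. A. Gislason, N. H. Sabelli, and J. W. Wood, "New form of the time-energy uncertainty relation," *Phys. Rev. A*, vol. 31, 1985.

[14] F. M. Gardner, *Phaselock Techniques*, 3rd ed. Wiley, 2005.

[15] C. A. Desoer, "Slowly varying system $\dot x=A(t)x$," *IEEE Trans. Automat. Control*, vol. 14, 1969.

[16] O. Brune, "Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency," *J. Math. and Phys.*, vol. 10, 1931.
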